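\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm, enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbZ}{\mathbb{Z}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcG}{\mathcal{G}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}

\title{Stability of Formation-Controlled Dimensionality Reduction\\ with Asymmetric Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

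\begin{document}
\maketitle

\begin{abstract}
Formation-controlled dimensionality reduction moves each point so as to restore its distances to its $k$ nearest neighbors. The neighbor relation is not symmetric, so the system is not a gradient flow. We ask whether it is stable at the correct answer when the data are flat and an exact embedding exists. For $n$ samples from any density in dimension $d\ge2$ and for $2\le k\le c\log n$, the exact embedding is unstable with high probability. For uniform samples with a periodic or fixed boundary, it is exponentially stable once $k\ge C\log n$ if $d\ge3$, and once $k\ge C\log^2n$ if $d=2$. The threshold therefore has order $\log n$ in every dimension $d\ge3$. Stability is proved by constructing a matrix-valued invariant measure on the directed neighbor graph.

\smallskip
\noindent\textbf{Keywords.} Dimensionality reduction, Directed formation control, Nearest neighbor graph, Random environment
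\end{abstract}

\tableofcontents

\section{Introduction}
Many methods of nonlinear dimensionality reduction begin by joining each data point to its $k$ nearest neighbors. It is customary to symmetrize this relation. The method then minimizes a function, and its behavior near a minimizer is easy to describe.

Jeong, Jung and Lee~\cite{JJL} introduced a method that can be run without this step. They treat the embedded points as mobile agents, each of which corrects the distances to its own neighbors. They test two versions: kDRFC uses the neighbor lists as they are, and sDRFC symmetrizes them. The two perform alike in their experiments, but their analysis assumes symmetry. In kDRFC a point may follow another point that ignores it, and the potential need not decrease.

We ask whether kDRFC can hold the correct answer. Suppose that the data lie on a flat $d$-dimensional manifold, such as the Swiss roll, and that the neighbor distances are exact. Is the exact embedding stable? We obtain the following answer for $n$ independent samples.
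\begin{enumerate}[(i)]
\item For every density and every $d\ge2$, it is unstable with high probability if $2\le k\le c\log n$ (Theorem~\ref{thm:unstable}). Only a null set of initial guesses then converges to it. Such an instability never occurs for $d=1$, for $k=1$, or for sDRFC.
\item For uniform samples on a flat torus, or on a domain whose boundary layer is held fixed, it is exponentially stable with high probability if $C\log n\le k\le cn$ and $d\ge3$. For $d=2$ the same holds with $\log^2n$ in place of $\log n$ (Theorem~\ref{thm:stable}).
\item Some assumption on the density is needed in (ii). There is one smooth density for which the exact embedding is unstable throughout $2\le k\le cn$ (Proposition~\ref{prop:smooth}).
\end{enumerate}
Statement (ii) is the main result. Its difficulty is that, relative to the size of the linearized operator, the asymmetry is of order $k^{-1/2}$ while the spectral gap is only of order $(k/n)^{2/d}$. For logarithmic $k$, the asymmetry is far too large for ordinary perturbation theory.

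Section 2 discusses earlier work, and Section 3 sets up the model. The proofs occupy Section 4. Section 5 draws the consequences for the Euler scheme, and Section 6 lists what remains open.

\section{Related Models}
In distance-based formation control on an undirected graph, the gradient law is locally asymptotically stable at every infinitesimally rigid target~\cite{KBF}. For directed graphs, the combinatorial counterpart of rigidity is persistence~\cite{HADB}, but it does not settle stability. Yu, Anderson, Dasgupta and Fidan~\cite{YADF} stabilize formations with directed cycles by tuning the gains to the target. Theran, Zelazo and Sidman~\cite{TZS} give a numerical test for the untuned directed law and show that persistence is neither necessary nor sufficient for local convergence. Thus it is known that a directed graph can destabilize its target. In those works the graph and the target are chosen separately. Here the target determines the graph, and every one-way edge points toward a point with a smaller neighborhood radius. We know of no earlier stability or instability theorem for this class of formations.

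The scalar analogue of our operator is the Laplacian of the directed neighbor graph. Its pointwise limit was found by Ting, Huang and Jordan~\cite{THJ}. Hashimoto, Sun and Jaakkola~\cite{HSJ} studied its invariant measure, for general densities, when $k$ grows faster than $n^{2/(d+2)}(\log n)^{d/(d+2)}$. Spectral convergence for symmetrized neighbor graphs is treated in~\cite{CGT}. In the scalar case, the maximum principle excludes instability. Our operator is a discrete system of linear elasticity and has no maximum principle. The order $\log n$ in our results is also that of the connectivity threshold~\cite{BBSW}.

The asymmetry acts as a small random drift. For scalar random walks and diffusions in dimension $d\ge3$, such drifts were controlled by renormalization in~\cite{BK,SZ}. Our drift becomes logarithmically small as the sample grows, which allows a shorter argument that also applies to systems. We borrow four ideas: the stream tensor of a divergence-free drift (see~\cite{KT}), sensitivity estimates combined with concentration~\cite{GO}, a nonlocal Korn inequality~\cite{Men}, and the stochastic continuity argument of random matrix theory (see~\cite{BGK}).

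\section{The Model with Asymmetric Neighbors}
Suppose that the data manifold is isometric to a convex subset of $\mbR^d$. We identify the data with points $\bfx_1,\ldots,\bfx_n\in\mbR^d$, so the geodesic distances are $d_{ij}=\Vert\bfx_i-\bfx_j\Vert$. We assume that they are positive and distinct. Let $\mcN_i$ index the $k$ nearest neighbors of $\bfx_i$, and let $\mcR_i$ be any set of remote indices. The model of~\cite{JJL} is
\begin{equation}\label{model}
\begin{split}
\frac{d\bfy_i}{dt}={}&\sum_{j\in\mcN_i}\big(d_{ij}-\Vert\bfy_i-\bfy_j\Vert\big)\frac{\bfy_i-\bfy_j}{\Vert\bfy_i-\bfy_j\Vert}\\
&+\lambda_t\sum_{j\in\mcR_i}\big(\tilde d_{ij}-\Vert\bfy_i-\bfy_j\Vert\big)_+\frac{\bfy_i-\bfy_j}{\Vert\bfy_i-\bfy_j\Vert},
\end{split}
\end{equation}
where $\bfy_i\in\mbR^d$ and $\lambda_t\ge0$ is continuous. A solution is defined as long as no interacting points collide. An \emph{exact embedding} is a congruent copy of $(\bfx_1,\ldots,\bfx_n)$.

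If the $\tilde d_{ij}$ are strict lower bounds for the $d_{ij}$, as ambient distances on the Swiss roll almost surely are, the second sum vanishes near an exact embedding. The linearization of the first sum at $\bfy=\bfx$ is $\dot\bfv=-L\bfv$, where
\begin{equation}\label{L}
(L\bfv)_i=\sum_{j\in\mcN_i}P_{ij}(\bfv_i-\bfv_j),\qquad P_{ij}=\frac{(\bfx_i-\bfx_j)(\bfx_i-\bfx_j)^t}{d_{ij}^2}.
\end{equation}
We call the exact embedding \emph{unstable} if $L$ has an eigenvalue with negative real part. Note that rescaling the data does not change $L$.

We also use two boundary conditions. In the \emph{periodic} model, $\bfx_i$ and $\bfy_i$ lie on a cubic flat torus, and differences are taken along shortest geodesics. In the \emph{pinned} model, some points are held at $\bfy_i=\bfx_i$, and $L$ is replaced by its principal submatrix on the remaining points.

\section{Mathematical Properties of the Model}
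We begin with the cases in which instability is impossible, and with its meaning for the nonlinear system.

\begin{lem}
If $d=1$, if $k=1$, or if the neighbor relation is symmetrized, then no eigenvalue of $L$ has negative real part.
\end{lem}
\begin{proof}
With symmetric neighbors, $L$ is symmetric and positive semidefinite. For $d=1$ we have $P_{ij}=1$, and Gershgorin's theorem applies. For $k=1$, every cycle of the nearest neighbor map has length two. Hence $L$ is block triangular, with a symmetric positive semidefinite diagonal block for each mutual pair and for each remaining point.
\end{proof}

\begin{lem}\label{lem:null}
Assume that $\tilde d_{ij}<d_{ij}$ for all remote pairs, or that $\lambda_t\to0$. If the exact embedding is unstable, the initial guesses whose solution of \eqref{model} converges to an exact embedding form a Lebesgue null set.
\end{lem}
\begin{proof}
Choose $\gamma>0$ so that $A=-L-\gamma I$ is hyperbolic and has a nontrivial unstable subspace. The Lyapunov equations on its stable and unstable subspaces give a quadratic form $q$, positive at some vector $\bfe$, with $\nabla q(\bfw)\cdot A\bfw\ge\Vert\bfw\Vert^2$. On a small closed ball around $\bfx$ and for large $t$, the vector field differs from $-L(\bfy-\bfx)$ by a map with arbitrarily small Lipschitz constant. The difference $\bfw$ of two solutions in the ball therefore satisfies $\frac{d}{dt}q(\bfw)\ge2\gamma q(\bfw)$. If both stay in the ball forever, then $q(\bfw)\le0$.

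Thus, at each large integer time, the closed set of states that never leave the ball meets every line parallel to $\bfe$ at most once. It is null by Fubini's theorem. So is the corresponding set of initial guesses, because the backward solution map is locally Lipschitz. The argument applies at every exact embedding, and the interiors of countably many balls cover them all.
\end{proof}

\subsection{Instability for few neighbors}
Let $d\ge2$. In a coordinate plane of $\mbR^d$, consider
\[
\bfc_0=(-1,-1),\quad\bfc_1=(0,0),\quad\bfc_2=(1,\tan\theta),\quad\bfc_3=(2,0),
\]
and let $\bfu_{ab}=(\bfc_a-\bfc_b)/\Vert\bfc_a-\bfc_b\Vert$. We will place a cluster at each of these points. Cluster $3$ will follow cluster $1$, while cluster $1$ ignores it in favor of the closer cluster $0$.

Call $p=(p_1,p_2,p_3)$ \emph{admissible} if $p_a\ge1/5$ and $p_1+p_2+p_3=1$. Set
\[
w_{21}=w_{31}=p_1,\qquad w_{12}=w_{32}=p_2,\qquad w_{23}=w_{10}=p_3,
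\]
and let all other $w_{ab}$ vanish. Define $T$ on $(\mbR^d)^3$ by
\[
(T\bfv)_a=\sum_{b\ne a}w_{ab}\,\bfu_{ab}\bfu_{ab}^t(\bfv_a-\bfv_b),\qquad a=1,2,3,\quad\bfv_0=0.
\]

\begin{lem}\label{lem:four}
There is $\theta\in(0,0.1)$ such that $T$ has a negative eigenvalue for every admissible $p$.
\end{lem}
\begin{proof}
The map $T$ factors through the four elongations $\bfu_{ab}\cdot(\bfv_a-\bfv_b)$ with $ab=12,23,13,10$. Exchanging the two factors shows that its nonzero eigenvalues are those of
\[
W=\begin{pmatrix}
p_1+p_2&-p_3\cos2\theta&0&p_3\alpha\\
-p_1\cos2\theta&p_2+p_3&p_1\cos\theta&0\\
p_2\cos\theta&p_2\cos\theta&p_1&-p_3/\sqrt2\\
p_2\alpha&0&0&p_3
\end{pmatrix},\qquad\alpha=-\cos\Big(\frac\pi4-\theta\Big).
\]
Let $S=\sin(\pi/4-\theta)$, so that $\cos\theta+\alpha/\sqrt2=S/\sqrt2$. Eliminating the fourth and then the third column gives
\[
\frac{\det W}{p_1p_3}=p_1p_3\sin^22\theta+p_2(p_1+p_2S^2)\sin^2\theta+p_2p_3S\Big(S-\frac{\cos2\theta\cos\theta}{\sqrt2}\Big).
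\]
This equals $-p_2p_3\theta/2+O(\theta^2)$, uniformly in $p$. A real matrix with negative determinant has a negative eigenvalue.
\end{proof}

We fix this $\theta$. The next lemma passes from four points to a true neighbor graph, uniformly in $k$.

\begin{lem}\label{lem:clusters}
For each admissible $p$ there are $\zeta,c>0$ with the following property. Suppose that the data consist of $m_a$ points in the ball $B_\zeta(\bfc_a)$ for $a=0,1,2,3$, where
\[
\Big|\frac{m_0}{k+1}-1\Big|\le\zeta,\qquad\Big|\frac{m_a}{k+1}-p_a\Big|\le\zeta\quad(a=1,2,3).
\]
Then $L$ has an eigenvalue with real part at most $-ck$.
\end{lem}
\begin{proof}
The distances between the $\bfc_a$ determine each neighbor list up to $O(\zeta k)$ entries. A point of cluster $0$ lists its own cluster. A point of cluster $2$ or $3$ lists clusters $1,2,3$. A point of cluster $1$ lists clusters $1,2$ and $(k+1)p_3$ points of cluster $0$.

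Let $L_*$ be the following block triangular matrix. On cluster $0$ it is the operator \eqref{L} of the complete graph. Its block with rows in cluster $1$ and columns in cluster $0$ is that of $L$, which has norm $O(k)$. There is no other coupling to cluster $0$. Its diagonal block on clusters $1,2,3$ is given, for $i$ in cluster $a$, by
\[
\sum_{j\ne i\text{ in cluster }a}P_{ij}(\bfv_i-\bfv_j)+(k+1)\sum_{b\ne a}w_{ab}\,\bfu_{ab}\bfu_{ab}^t(\bfv_i-\bar\bfv_b),
\]
where $\bar\bfv_b$ is the mean over cluster $b$ for $b\ge1$, and $\bar\bfv_0=0$. The diagonal $d\times d$ entries of $L-L_*$ are $O(\zeta k)$. The other entries are $O(\zeta)$, except for $O(\zeta k^2)$ bounded ones. Estimating the off-diagonal part in the Frobenius norm gives $\Vert L-L_*\Vert=O(\sqrt\zeta\,k)$.

The last diagonal block acts as $(k+1)T$ on vectors that are constant on each cluster. It also preserves their orthogonal complement, where it is symmetric and positive semidefinite. Take a small circle in the open left half-plane that surrounds a negative eigenvalue of $T$ and avoids its spectrum. On this circle the resolvent of $L_*/(k+1)$ is bounded in terms of $p$ alone. For small $\zeta$, the circle therefore avoids the spectrum along the whole segment from $L_*/(k+1)$ to $L/(k+1)$. Hence it surrounds an eigenvalue of $L/(k+1)$.
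\end{proof}

This instability is not caused by a lack of connectivity or rigidity. For large $k$, take $m_0=k$ and $m_1+m_2+m_3=k-d$, with points in general position. The neighbor graph is then strongly connected. Cluster $0$ is a clique, and every other point has at least $d+1$ neighbors in it. So the neighbor distances determine the data up to congruence.

\begin{thm}\label{thm:unstable}
Let $d\ge2$, and draw $\bfx_1,\ldots,\bfx_n$ independently from any density $\rho$ on $\mbR^d$. There are $c,C>0$ such that, for large $n$ and $2\le k\le c\log n$, the following holds with probability at least $1-e^{-c\sqrt n}$: the matrix $L$ has at least $ne^{-Ck}$ eigenvalues with real part at most $-ck$.
\end{thm}
\begin{proof}
Let $m_0=k+1$, and split $k+1=m_1+m_2+m_3$ as evenly as possible. For large $k$ apply Lemma~\ref{lem:clusters} with $p_a=1/3$. For the finitely many other $k\ge2$ apply it with $p_a=m_a/(k+1)$, which is admissible. We obtain one pair $\zeta,c$ that works for all $k\ge2$.

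Tile $\mbR^d$ by cubes of volume $k/n$, and regard each as a scaled copy of $[-10,10]^d$. Call a cube \emph{active} if it contains exactly $m_a$ points in each of the four scaled balls and no other point. The points of an active cube have all their neighbors in that cube. Hence $L$ is block triangular, and each active cube contributes an eigenvalue with real part at most $-ck$.

Choose $\rho_0>0$ so that $\{\rho_0\le\rho\le2\rho_0\}$ has positive measure. By Lebesgue differentiation and Egorov's theorem, for large $n$ at least $c'n/k$ cubes have average density at most $3\rho_0$, and average density at least $\rho_0/2$ on each of their four balls. Replace the sample by a Poisson process of intensity $n\rho$. These cubes are then active independently, each with probability at least $e^{-C'k}$. The expected number of active ones is at least $2ne^{-Ck}$ for a suitable $C$, and this is at least $2\sqrt n$ if $k\le(\log n)/(2C)$. By Chernoff's bound, fewer than half the expected number occur with probability at most $e^{-\sqrt n/4}$. Conditioning on a total of $n$ points multiplies this by $O(\sqrt n)$.
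\end{proof}

The proof is local. It applies equally to the periodic model and to a domain with a thin pinned boundary layer.

\begin{prop}\label{prop:smooth}
For $d\ge2$ there are a compactly supported $C^\infty$ density and $c>0$ such that, for every sequence $2\le k_n\le cn$, the exact embedding is unstable with probability tending to one.
\end{prop}
\begin{proof}
Take $\zeta$ from Lemma~\ref{lem:clusters} with $p_a=1/3$, and choose $q$ with $1<1/q<1+\zeta/2$. Fix a smooth density on $[-10,10]^d$ that gives the four balls the masses $\frac12,\frac16,\frac16,\frac16$. Place scaled copies of it in disjoint cubes of side $j^{-2}$ inside a bounded set, with total masses $\mu_j=(1-q)q^{j-1}$. The sum converges in every $C^m$ norm.

If $2(k+1)\le(1-q)n$, some $j$ satisfies $1\le n\mu_j/(2k+2)\le1/q$. If $k_n\to\infty$, Chebyshev's inequality shows that the counts in this cube satisfy Lemma~\ref{lem:clusters} with probability tending to one. Bounded $k_n$ are covered by Theorem~\ref{thm:unstable}, and the general case follows by passing to subsequences.
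\end{proof}

\subsection{Stability for many neighbors}
We now consider $n$ independent uniform points in the periodic model, with $d\ge2$ and $n$ large. Put $\Gamma=1$ if $d\ge3$ and $\Gamma=\sqrt{\log n}$ if $d=2$, and assume
\begin{equation}\label{range}
C_0\Gamma^2\log n\le k\le c_0n.
\end{equation}
We will choose small constants $\eta$ and $\varepsilon\le\eta$, and then $C_0$, in this order. Constants $C,c$ depend only on $d$, while $C_\varepsilon,c_\varepsilon$ may also depend on $\varepsilon$.

The plan is to find matrices $\Pi_i\approx I$ with $\sum_i\Pi_i(L\bfv)_i=0$ for all $\bfv$. Bounds on $\Pi$ and on its current give an energy estimate. That estimate shows that $\Pi$ depends weakly on each sample point, and concentration then improves the original bounds. This lets us turn on the asymmetry in small steps.

Rescale the torus to $\mbR^d/\ell\mbZ^d$, with the integer $\ell$ chosen so that a ball containing $k$ points on average has radius $r\in[2,3]$. The intensity $\kappa=n/\ell^d$ is comparable to $k$, and $\ell\ge100$ if $c_0$ is small. Index the unit cubes $U_z$ by $z\in\Lambda=(\mbZ/\ell\mbZ)^d$, and define $z_i$ by $\bfx_i\in U_{z_i}$. Write $z\sim z'$ if $\Vert z-z'\Vert_\infty\le10$. Divide the unit cubes into \emph{cells} of side $\varepsilon$, where $1/\varepsilon$ is an integer.

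A sample with distinct distances is \emph{regular} if each cell contains between $(1-\varepsilon)\kappa\varepsilon^d$ and $(1+\varepsilon)\kappa\varepsilon^d$ points. By Chernoff's bound, this fails with probability at most $C_\varepsilon ne^{-c_\varepsilon k}$. For $0\le s\le1$ define
\[
K_{ij}=\frac1k\Big(\frac{1+s}2\mathbf 1_{j\in\mcN_i}+\frac{1-s}2\mathbf 1_{i\in\mcN_j}\Big)P_{ij},\qquad(L_s\bfv)_i=\sum_jK_{ij}(\bfv_i-\bfv_j),
\]
with $K_{ii}=0$. Then $L_0$ is symmetric and $L_1=L/k$. Let $D_i=\sum_jK_{ij}$.

\begin{lem}\label{lem:local}
For a regular sample, $K_{ij}=P_{ij}/k$ if $0<d_{ij}\le3/2$, and $K_{ij}=0$ if $d_{ij}\ge4$. Moreover,
\[
\sum_j\Vert K_{ij}-K_{ji}\Vert\le C\varepsilon,\qquad\Vert D_i-I/d\Vert\le C\varepsilon.
\]
If matrices $Z_i$ satisfy $\Vert Z_i\Vert\le2$ and $\Vert(\kappa\varepsilon^d)^{-1}\sum_{\bfx_i\in Q}Z_i-I\Vert\le\varepsilon$ for every cell $Q$, then $\Vert\sum_iZ_iK_{ij}-I/d\Vert\le C\varepsilon$ for every $j$.
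\end{lem}
\begin{proof}
Counting cells shows that every $k$th neighbor distance is $r+O(\varepsilon)$. Thus $K_{ij}=K_{ji}=k^{-1}P_{ij}\mathbf 1_{d_{ij}\le r}$, except on a shell containing $O(\varepsilon k)$ points. This gives the first three claims. The sum $\sum_iZ_iK_{ij}$ is a Riemann sum over cells for
\[
\frac\kappa k\int_{\Vert\bfh\Vert\le r}\frac{\bfh\bfh^t}{\Vert\bfh\Vert^2}\,d\bfh=\frac Id.
\]
The cells near the shell or the origin have total volume $O(\varepsilon)$. On the others the integrand oscillates by $O(\varepsilon/\Vert\bfh\Vert)$, whose integral is $O(\varepsilon)$ since $d\ge2$. This proves the last claim. Taking $Z_i=I$ and using the bound on $K_{ij}-K_{ji}$ gives the estimate of $D_i$.
\end{proof}

For $\bfv\in(\mathbb C^d)^n$, let $\bar\bfv(z)$ be the mean of the $\bfv_i$ with $z_i=z$, and put
\[
E(\bfv)=\frac1{2\kappa}\sum_{i,j}(\bfv_i-\bfv_j)^*K_{ij}(\bfv_i-\bfv_j),\qquad
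\omega_\bfv(z)^2=\frac1\kappa\sum_{z_i\sim z}\Vert\bfv_i-\bar\bfv(z)\Vert^2.
\]
Let $M$ be the orthogonal projection onto the vectors with all $\bfv_i$ equal. On $\Lambda$ we use the differences $\nabla_a\varphi(z)=\varphi(z+e_a)-\varphi(z)$, their adjoints $\nabla_a^*$, and the norms $\Vert\cdot\Vert_q$ of counting measure.

\begin{lem}\label{lem:korn}
For a regular sample and small $\varepsilon$,
\[
\Vert\omega_\bfv\Vert_2^2+\Vert\nabla\bar\bfv\Vert_2^2\le CE(\bfv).
\]
If $\bar\bfv$ has mean zero, or if $M\bfv=0$, then $\Vert\bfv\Vert^2\le C\kappa\ell^2E(\bfv)$.
\end{lem}
\begin{proof}
Divide each cell into parts of equal volume, one for each of its points. These volumes lie in $[1/(2\kappa),2/\kappa]$. Let $\tilde\bfv$ equal $\bfv_i$ on the part of $i$, let $\hat\bfv(\xi)$ be its coefficients in the orthonormal Fourier basis, and put $E_*=\sum_\xi\min(1,\Vert\xi\Vert^2)\Vert\hat\bfv(\xi)\Vert^2$. We have
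\[
\int_{1/2\le\Vert\bfh\Vert\le1}(1-\cos\xi\cdot\bfh)\,\bfh\bfh^t\,d\bfh\succeq c\min(1,\Vert\xi\Vert^2)I.
\]
Indeed, the matrix is continuous and positive definite for $\xi\ne0$. Taylor expansion handles small $\xi$, and the Riemann--Lebesgue lemma handles large $\xi$.

If $\bfx$ and $\bfx+\bfh$ lie in the parts of $i$ and $j$, then $\bfh=\bfx_j-\bfx_i+O(\varepsilon)$. For $\bfh$ in the annulus this gives $|\bfh\cdot\bfw|^2\le C\bfw^*P_{ij}\bfw+C\varepsilon^2\Vert\bfw\Vert^2$. Take $\bfw=\tilde\bfv(\bfx+\bfh)-\tilde\bfv(\bfx)$ and integrate. Plancherel's identity yields $cE_*\le CE(\bfv)+C\varepsilon^2E_*$, and the last term is absorbed. On the other hand, Jensen's inequality gives
\[
\Vert\omega_\bfv\Vert_2^2\le C\int_{\Vert\bfh\Vert\le C}\int\Vert\tilde\bfv(\bfx+\bfh)-\tilde\bfv(\bfx)\Vert^2\,d\bfx\,d\bfh\le CE_*,
\]
and $\Vert\bar\bfv(z')-\bar\bfv(z)\Vert\le C\omega_\bfv(z)$ for $z'\sim z$. The last claim follows from the Poincar\'e inequality on $\Lambda$, since subtracting $M\bfv$ minimizes the norm among constant shifts.
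\end{proof}

When $L_s+M$ is invertible, define $d\times d$ matrices $\Pi_i$ by requiring $\sum_i\Pi_i((L_s+M)\bfv)_i=\sum_i\bfv_i$ for all $\bfv$. Testing first with constants, we get
\begin{equation}\label{invariant}
\sum_i\Pi_i=nI,\qquad\sum_i\Pi_i(L_s\bfv)_i=0,\qquad\Pi_jD_j=\sum_i\Pi_iK_{ij}.
\end{equation}

A \emph{flow} $f$ on $\Lambda$ assigns a value $f_a(z)$ to each edge from $z$ to $z+e_a$. We write $\langle f,g\rangle=\sum_{a,z}f_a(z)g_a(z)$ and $(\curl f)_{ab}=\nabla_af_b-\nabla_bf_a$. Let $\gamma^{ij}=-\gamma^{ji}$ be the average of the unit flows along all shortest lattice paths from $z_i$ to $z_j$. The \emph{current} is the matrix-valued flow
\[
J=\frac1\kappa\sum_{i,j}\Pi_iK_{ij}\,\gamma^{ij}.
\]
By \eqref{invariant}, $\sum_a\nabla_a^*J_a=0$. Let $\bar J_a$ be the mean of $J_a$, let $G$ be the mean-zero solution of $\sum_a\nabla_a^*\nabla_aG=\mathbf 1_{\{0\}}-\ell^{-d}$, and define the \emph{stream tensor} $\sigma=G*\curl J$. Then
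\begin{equation}\label{stream}
J_b=\bar J_b+\sum_a\nabla_a^*\sigma_{ab}.
\end{equation}
The quantity to be controlled is
\[
\Delta_s=\max\Big\{\max_i\Vert\Pi_i-I\Vert,\ \ell\max_a\Vert\bar J_a\Vert,\ \max_{a,b,z}\Vert\sigma_{ab}(z)\Vert\Big\},
\]
with $\Delta_s=\infty$ if $L_s+M$ is singular. Let $\mcG_s$ be the set of regular samples with $\Delta_s\le\eta$.

On $\mcG_s$, summation by parts in \eqref{stream} gives $\Vert\langle J,g\rangle\Vert\le C\eta(\ell^{-1}\Vert g\Vert_1+\Vert\curl g\Vert_1)$ for every scalar flow $g$. Take $g_a(z)=\varphi(z)f_a(z)$, where $\varphi$ has mean zero. The product rule and the Poincar\'e inequality yield
\begin{equation}\label{key}
\Vert\langle J,\varphi f\rangle\Vert\le C\eta\big(\Vert\nabla\varphi\Vert_2\Vert f\Vert_2+\Vert\varphi\curl f\Vert_1\big).
\end{equation}

\begin{lem}\label{lem:coercive}
Let $B(\bfv)=\kappa^{-1}\sum_i\bfv_i^*\Pi_i(L_s\bfv)_i$. If $\eta\le1/4$ is small enough, then on $\mcG_s$,
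\[
|B(\bfv)-E(\bfv)|\le\tfrac14E(\bfv)\quad\text{for all }\bfv\in(\mathbb C^d)^n,\qquad\Vert(L_s+M)^{-1}\Vert\le C\ell^2.
\]
\end{lem}
\begin{proof}
By \eqref{invariant} we may shift $\bfv$ so that $\bar\bfv$ has mean zero. Put $A_{ij}=\frac12(\Pi_iK_{ij}-\Pi_jK_{ji})$. Then $A_{ij}=-A_{ji}$ and $\sum_jA_{ij}=0$, and Lemma~\ref{lem:local} gives $\sum_j\Vert A_{ij}\Vert\le C\eta$. We have
\[
B(\bfv)=\frac1{2\kappa}\sum_{i,j}(\bfv_i-\bfv_j)^*\Pi_iK_{ij}(\bfv_i-\bfv_j)+A(\bfv,\bfv),
\]
where
\[
A(\bfw,\bfv)=\frac1\kappa\sum_{i,j}\bfw_i^*A_{ij}(\bfv_i-\bfv_j)=-\frac1\kappa\sum_{i,j}(\bfw_i-\bfw_j)^*A_{ij}\bfv_j.
\]
By Lemma~\ref{lem:korn}, the first term of $B(\bfv)$ differs from $E(\bfv)$ by at most $C\eta E(\bfv)$.

Let $\bfw_i=\bar\bfv(z_i)$. Then $\Vert\bfv-\bfw\Vert^2\le C\kappa E(\bfv)$, and $\Vert\bfw_i-\bfw_j\Vert\le C\omega_\bfv(z_i)$ whenever $A_{ij}\ne0$. The two formulas for $A$ and the Cauchy--Schwarz inequality give
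\[
|A(\bfv-\bfw,\bfv)|+|A(\bfw,\bfv-\bfw)|\le C\eta E(\bfv).
\]
Since $\bfw_j-\bfw_i=\langle\gamma^{ij},\nabla\bar\bfv\rangle$, the remaining term is
\[
A(\bfw,\bfw)=-\frac1\kappa\sum_{i,j}\sum_{a,z}\gamma_a^{ij}(z)\,\bfw_i^*A_{ij}\nabla_a\bar\bfv(z).
\]
Replacing $\bfw_i$ by $\bar\bfv(z)$ costs at most $C\eta\Vert\omega_\bfv\Vert_2^2$ and leaves $-\sum_{a,z}\bar\bfv^*J_a\nabla_a\bar\bfv$. Gradients have zero curl, so \eqref{key}, applied entrywise, bounds this by $C\eta E(\bfv)$. The first claim follows.

If $(L_s+M)\bfv=\bfh$, then $\sum_i\bfv_i=\sum_i\Pi_i\bfh_i$. Hence $\Vert M\bfv\Vert\le2\Vert\bfh\Vert$ and $\Vert L_s\bfv\Vert\le3\Vert\bfh\Vert$. For $\bfu=\bfv-M\bfv$ we obtain $c\ell^{-2}\Vert\bfu\Vert^2\le\kappa|B(\bfu)|\le6\Vert\bfu\Vert\Vert\bfh\Vert$, which proves the second claim.
\end{proof}

We fix this $\eta$. To improve the bound on $\Delta_s$, we study \emph{observables} of the form
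\[
X=\frac1\kappa\sum_i\Pi_iH_i,\qquad H_i=\chi(\bfx_i)I+\sum_jK_{ij}\langle\gamma^{ij},f\rangle.
\]
We need three kinds, in which all unlisted components of $\chi$ and $f$ vanish.
\begin{enumerate}[(a)]
\item For $\chi=\varepsilon^{-d}\mathbf 1_Q$, $X$ is the cell average $(\kappa\varepsilon^d)^{-1}\sum_{\bfx_i\in Q}\Pi_i$.
\item For $f_a=\ell^{1-d}$, $X=\ell\bar J_a$.
\item For $a\ne b$, $f_b(z)=(\nabla_aG)(z_*-z)$ and $f_a(z)=-(\nabla_bG)(z_*-z)$, $X=\sigma_{ab}(z_*)$.
\end{enumerate}
There are at most $C_\varepsilon n$ observables, and $\Vert X\Vert\le2$ on $\mcG_s$. We set $X=0$ where it is undefined.

\begin{lem}\label{lem:green}
For these flows $f$ and every $\varphi$ with mean zero,
\[
\Vert f\Vert_2\le C\Gamma,\qquad\Vert\varphi\Vert_\infty+\Vert\varphi\curl f\Vert_1\le C\Gamma\Vert\nabla\varphi\Vert_2.
\]
\end{lem}
\begin{proof}
The Fourier series of $G$ gives $\Vert\nabla G\Vert_2^2=G(0)\le C\Gamma^2$, and $\Vert\varphi\Vert_\infty\le\Vert\nabla G\Vert_2\Vert\nabla\varphi\Vert_2$. In case (b), $\Vert f\Vert_2\le1$ and $\curl f=0$. It remains to bound the curl term in case (c). If $d=2$, then $(\curl f)_{ab}=\mathbf 1_{\{z_*\}}-\ell^{-2}$, and the bound on $\Vert\varphi\Vert_\infty$ suffices.

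If $d\ge3$, the Sobolev inequality on $\Lambda$ reduces the claim to $\Vert\nabla\nabla G\Vert_q\le C$ for $q=2d/(d+2)>1$. The symbol $m$ of a second difference of $G$ satisfies $|\partial^\alpha m(\xi)|\le C_\alpha\Vert\xi\Vert^{-|\alpha|}$. Cut it smoothly into pieces supported where $\Vert\xi\Vert\asymp2^{-j}$. The kernel of each piece has bounded $\ell^1$ norm on $\mbZ^d$, hence also on $\Lambda$. Its supremum on $\Lambda$ is at most $C2^{-jd}$, by counting frequencies. Its $\ell^q$ norm is therefore at most $C2^{-jd(1-1/q)}$, which is summable in $j$.
\end{proof}

For two samples $\bfx$ and $\bfx'$, call $j$ \emph{moved} if $\bfx_j\ne\bfx'_j$. Let $\nu_{\bfx,\bfx'}(z)$ count the moved $j$ for which $\bfx_j$ or $\bfx'_j$ lies in $U_z$. In the next lemma, any number of points may move.

\begin{lem}\label{lem:sensitive}
Fix an observable $X$ and a unit vector $\bfe\in\mbR^d$. For each $\bfx\in\mcG_s$ there is $b_\bfx:\Lambda\to[0,\infty)$ with $\Vert b_\bfx\Vert_2\le C_\varepsilon\Gamma$ such that
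\[
\Vert X(\bfx')\bfe-X(\bfx)\bfe\Vert\le\frac1\kappa\sum_zb_\bfx(z)\,\nu_{\bfx,\bfx'}(z)\qquad\text{for all }\bfx'\in\mcG_s.
\]
\end{lem}
\begin{proof}
Unprimed objects refer to $\bfx$ and primed objects to $\bfx'$. First we solve a dual problem. Applying $(L_s+M)^{-1}$ to $(H_i\bfe)_i$ and adding a constant, we obtain $\bfu$ such that $\bar\bfu$ has mean zero and
\begin{equation}\label{dual}
(L_s\bfu)_i=H_i\bfe-\ell^{-d}X\bfe.
\end{equation}
By Lemma~\ref{lem:coercive},
\[
\tfrac34E(\bfu)\le\frac1\kappa\sum_i\bfu_i^t\Pi_i\big(H_i\bfe-\ell^{-d}X\bfe\big).
\]
The term containing $X$ is at most $C\ell^{1-d/2}E(\bfu)^{1/2}$ by Lemma~\ref{lem:korn}. The term containing $\chi$ is at most $C_\varepsilon(\Vert\bar\bfu\Vert_\infty+\Vert\omega_\bfu\Vert_\infty)$. The term containing $f$ is
\[
\frac1\kappa\sum_{i,j}\sum_{a,z}\gamma^{ij}_a(z)f_a(z)\,\bfu_i^t\Pi_iK_{ij}\bfe=\sum_{a,z}f_a(z)\,\bar\bfu(z)^tJ_a(z)\bfe+O\big(\Vert\omega_\bfu\Vert_2\Vert f\Vert_2\big).
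\]
By \eqref{key} and Lemmas~\ref{lem:korn} and~\ref{lem:green}, each of the three is at most $C_\varepsilon\Gamma E(\bfu)^{1/2}$. Hence $E(\bfu)\le C_\varepsilon\Gamma^2$, and the function
\[
\beta(z)=\omega_\bfu(z)+\sup_{U_z}\chi+\max_{a,\,z'\sim z}|f_a(z')|+\ell^{-d}
\]
satisfies $\Vert\beta\Vert_2\le C_\varepsilon\Gamma$. Rewrite \eqref{dual} as
\[
D_i(\bfu_i-\bar\bfu(z_i))=\sum_jK_{ij}(\bfu_j-\bar\bfu(z_i))+H_i\bfe-\ell^{-d}X\bfe.
\]
Since $\Vert D_i^{-1}\Vert\le C$, this gives the pointwise bound $\Vert\bfu_i-\bar\bfu(z_i)\Vert\le C\beta(z_i)$.

Next we transfer $\bfu$ to the other sample. Put $\bfu'_i=\bar\bfu(z'_i)$ if $i$ is moved, and $\bfu'_i=\bfu_i$ otherwise. By \eqref{invariant} for $\bfx'$,
\[
X'\bfe-X\bfe=\frac1\kappa\sum_i\Pi'_i\bfg_i,\qquad\bfg_i=H'_i\bfe-(L'_s\bfu')_i-\ell^{-d}X\bfe.
\]
As $\Vert\Pi'_i\Vert\le2$, it suffices to bound $\sum_i\Vert\bfg_i\Vert$. Let $\beta^+(z)=\max_{z'\sim z}\beta(z')$ and
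\[
\tau_{ij}=K_{ij}\big(\langle\gamma^{ij},f\rangle\bfe-\bfu_i+\bfu_j\big).
\]
The pointwise bound gives $\Vert\tau_{ij}\Vert\le C(\beta(z_i)+\beta(z_j))/k$, and likewise $\Vert\tau'_{ij}\Vert\le C(\beta(z'_i)+\beta(z'_j))/k$. If $i$ is moved, it follows that $\Vert\bfg_i\Vert\le C\beta^+(z'_i)$. If $i$ is not moved, \eqref{dual} gives $\bfg_i=\sum_j(\tau'_{ij}-\tau_{ij})$.

Finally we count the nonzero terms in these sums. Each moved $j$ occurs in at most $Ck$ of them. If neither $i$ nor $j$ is moved, the term vanishes unless a neighbor relation between them has changed. For an unmoved $i$, the unmoved members of $\mcN_i$ and $\mcN'_i$ are initial segments of the same ordered list. Their lengths differ by at most the number of moved indices in $\mcN_i\cup\mcN'_i$. Charge each discrepancy to a different one of these indices. A moved index lies in at most $Ck$ neighbor lists, and each discrepancy affects at most two terms.

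Thus each moved index $j$ accounts for at most $Ck$ terms. Each of these involves two points within distance $8$ of $\bfx_j$ or $\bfx'_j$, so their total is at most $C(\beta^+(z_j)+\beta^+(z'_j))$. The lemma holds with $b_\bfx=C\beta^+$.
\end{proof}

We recall the Efron--Stein inequality and its exponential version~\cite[Corollary 3]{BLM}.

\begin{lem}\label{lem:blm}
Let $F$ be a bounded measurable function of independent variables $\bfx_1,\ldots,\bfx_n$, and let $F^{(j)}$ be its value when $\bfx_j$ is replaced by an independent copy. Suppose that $\sum_j\mbE[(F-F^{(j)})_+^2\mid\bfx]\le V$ almost surely, for a constant $V$. Then $\operatorname{Var}F\le V$, and $\mbP(F>\mbE F+t)\le e^{-t^2/(4V)}$ for $t>0$.
\end{lem}

\begin{prop}\label{prop:improve}
If $\varepsilon$ is small enough and $\mbP(\mcG_s)\ge3/4$, then
\[
\mbP\big(\mcG_s\cap\{\Delta_s>\eta/2\}\big)\le C_\varepsilon n\,e^{-c_\varepsilon k/\Gamma^2}.
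\]
\end{prop}
\begin{proof}
Let $Y$ be a matrix entry of an observable, and let $m$ be a median of $Y$. For an arbitrary sample $\bfx'$ define
\[
F(\bfx')=\sup_{\bfx\in\mcG_s}\Big\{Y(\bfx)-\frac1\kappa\sum_zb_\bfx(z)\min\big(\nu_{\bfx,\bfx'}(z),4\kappa\big)\Big\}.
\]
This function is bounded, and it is measurable because all its ingredients are semialgebraic. Two regular samples have $\nu\le4\kappa$, so Lemma~\ref{lem:sensitive} gives $F=Y$ on $\mcG_s$.

Fix $\bfx'$, and take $\bfx$ arbitrarily close to attaining the supremum. Resampling $\bfx'_j$ can increase $\nu_{\bfx,\bfx'}$ only at the cubes of its old and new positions, and only by one. If a cube contains more than $6\kappa$ points of $\bfx'$, then $\nu\ge4\kappa$ there already, and the truncated count cannot increase. The new position falls in each cube with probability $\kappa/n$. Hence
\[
\sum_j\mbE\big[(F-F^{(j)})_+^2\mid\bfx'\big]\le\frac{2(6\kappa+\kappa)}{\kappa^2}\sup_{\bfx\in\mcG_s}\Vert b_\bfx\Vert_2^2\le\frac{C_\varepsilon\Gamma^2}k=:V.
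\]
Since $\mbP(F\le m)\ge1/4$, Chebyshev's inequality gives $\mbE F\le m+2\sqrt V$. Apply Lemma~\ref{lem:blm}, and repeat the argument for $-Y$. As $V\to0$ by \eqref{range}, a union bound shows that all entries of all observables are within $\varepsilon/(2d)$ of their medians, except on a subset of $\mcG_s$ of probability at most $C_\varepsilon ne^{-c_\varepsilon k/\Gamma^2}$.

The medians are located by symmetry. By translation invariance, the cell averages have the same law, so we may use the same medians for all cells. Their mean over all cells is exactly $I$ by \eqref{invariant}. Likewise the law of $\sigma_{ab}(z)$ does not depend on $z$, and its mean over $z$ is zero. The reflection $\bfx_i\mapsto-\bfx_i$ preserves $K_{ij}$ and $\Pi_i$ and almost surely reverses $\bar J_a$, so zero is a median of each entry of $\bar J_a$.

Consequently, on $\mcG_s$ outside the exceptional set, all cell averages are within $\varepsilon$ of $I$, and all $\sigma_{ab}(z)$ and $\ell\bar J_a$ have norm at most $\varepsilon$. Lemma~\ref{lem:local} and \eqref{invariant} give $\Pi_jD_j=I/d+O(\varepsilon)$, and so $\Pi_j=I+O(\varepsilon)$. Thus $\Delta_s\le C\varepsilon$, and we choose $\varepsilon$ with $C\varepsilon\le\eta/2$.
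\end{proof}

\begin{thm}\label{thm:stable}
For every $d\ge2$ there are $C_0,c_0,c>0$ such that the following holds for large $n$. Suppose that $k\le c_0n$ and
\[
k\ge C_0\log n\quad\text{if }d\ge3,\qquad k\ge C_0\log^2n\quad\text{if }d=2.
\]
\begin{enumerate}[(i)]
\item For $n$ independent uniform points in the periodic model, with probability at least $1-n^{-10}$, the eigenvalue $0$ of $L$ has algebraic multiplicity $d$, its eigenvectors are the translations, and every other eigenvalue satisfies
\begin{equation}\label{sector}
|\arg\mu|\le\pi/6,\qquad\re\mu\ge ck(k/n)^{2/d}.
\end{equation}
\item Let $\Omega\subset\mbR^d$ be bounded and open. Draw $n$ independent uniform points in $\Omega$, and pin those within $C_\Omega(k/n)^{1/d}$ of $\partial\Omega$, for a suitable constant $C_\Omega$. With probability at least $1-n^{-9}$, every eigenvalue of the pinned model satisfies \eqref{sector}, with $c$ depending on $\Omega$.
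\end{enumerate}
\end{thm}
\begin{proof}
For $s=0$ and a regular sample, $L_0+M$ is positive definite by Lemma~\ref{lem:korn}. Moreover $\Pi_i=I$ and $J=0$. Thus $\mcG_0$ is the set of all regular samples.

Suppose that a regular sample has $\Delta_s\le\eta/2$, and let $s'=s+n^{-4}$. We have $\Vert L_{s'}-L_s\Vert\le Cn^{-4}$ and $\ell^2\le Cn$. By Lemma~\ref{lem:coercive}, $L_{s'}+M$ is invertible, and its inverse differs from $(L_s+M)^{-1}$ by at most $Cn^{-2}$. Hence each $\Pi_i$ and each $J_a(z)$ changes by at most $Cn^{-3/2}$. Since $\ell+\Vert\nabla G\Vert_1\le Cn$, we get $\Delta_{s'}\le\eta/2+Cn^{-1/2}\le\eta$.

Choose $C_0$ so that $\mbP(\mcG_0)\ge1-n^{-15}$ and the bound in Proposition~\ref{prop:improve} is at most $n^{-15}$. Then $\mbP(\mcG_{s'})\ge\mbP(\mcG_s)-n^{-15}$ whenever $\mbP(\mcG_s)\ge3/4$. Induction over $n^4$ steps gives $\mbP(\mcG_1)\ge1-n^{-10}$.

(i) On $\mcG_1$, the kernel of $L$ consists of the constants, by Lemmas~\ref{lem:korn} and~\ref{lem:coercive}. By \eqref{invariant}, no nonzero constant lies in the range of $L$, so the algebraic multiplicity is $d$. Let $L\bfv=\mu\bfv$ with $\mu\ne0$ and $\bfv\ne0$. Then $\sum_i\Pi_i\bfv_i=0$, so $\Vert M\bfv\Vert\le\eta\Vert\bfv\Vert$ and $\kappa E(\bfv)\ge c\ell^{-2}\Vert\bfv\Vert^2$. Furthermore,
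\begin{equation}\label{rayleigh}
\mu=\frac{k\kappa B(\bfv)}{\sum_i\bfv_i^*\Pi_i\bfv_i}=\frac{k\kappa E(\bfv)}{\Vert\bfv\Vert^2}\cdot\frac{1+\alpha_1}{1+\alpha_2},\qquad|\alpha_1|,|\alpha_2|\le\frac14.
\end{equation}
Since $2\arcsin(1/4)<\pi/6$ and $\ell\asymp(n/k)^{1/d}$, this proves \eqref{sector}.

(ii) Scale $\Omega$ to diameter less than $1/2$ and place it in the unit torus. Draw $N=\lceil n/|\Omega|\rceil\ge4n$ uniform points on the torus. After enlarging $C_0$, the event $\mcG_1$ for this sample has probability at least $1-N^{-10}$. Exactly $n$ points fall in $\Omega$ with probability at least $c/\sqrt n$, and conditionally they are independent and uniform in $\Omega$. So $\mcG_1$ has conditional probability at least $1-n^{-9}$.

If $C_\Omega$ is large, the unpinned points have the same neighbors in both samples. Extend an eigenvector of the pinned model by zero. The first identity in \eqref{rayleigh} still holds, because each index has either $\bfv_i=0$ or $(L\bfv)_i=\mu\bfv_i$. The vector vanishes at three quarters of the points or more, so $\Vert M\bfv\Vert\le\Vert\bfv\Vert/2$. We conclude as in (i).
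\end{proof}

When $\tilde d_{ij}<d_{ij}$ for all remote pairs, the principle of linearized stability now applies to \eqref{model}. Every solution that starts close enough to the exact embedding converges to it exponentially, up to a translation in the periodic case.

\section{Consequences for the Computational Scheme}
The system \eqref{model} is solved in~\cite{JJL} by the forward Euler method. With strict lower bounds $\tilde d_{ij}$, the derivative of one step at the exact embedding is $I-\Delta t\,L$.

In the setting of Theorem~\ref{thm:unstable}, its spectral radius is at least $1+ck\Delta t$ for every $\Delta t>0$. A smaller time step therefore cannot restore stability.

In the setting of Theorem~\ref{thm:stable}, take $\Delta t=1/(2k)$. From \eqref{L} we have $|\mu|\le2k$, so \eqref{sector} gives
\[
|1-\Delta t\,\mu|^2\le1-\Delta t\,(2\re\mu-|\mu|)\le1-c(k/n)^{2/d}
\]
for every nonzero eigenvalue. The scheme thus converges locally at a linear rate. The regularization used in~\cite{JJL} multiplies $P_{ij}$ by $d_{ij}/(d_{ij}+\delta)$. For a given sample, both conclusions persist when $\delta$ is small.

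We have not optimized the constants or run experiments. Our lower bound on the frequency of unstable clusters is exponentially small in $k$. In particular, we do not claim that they occur for $n=5000$ and $k=20$, the values used in~\cite{JJL}.

\section{Conclusion}
Symmetrizing the neighbor relation changes the dynamics of formation-controlled dimensionality reduction. Without it, every fixed $k\ge2$ makes the exact embedding unstable for large samples in dimension $d\ge2$. For uniform data away from a free boundary, stability returns at $k\asymp\log n$ when $d\ge3$. In the plane we have located the transition only between the orders $\log n$ and $\log^2n$. Stability with a free boundary, or with a smooth nonuniform density bounded away from zero, remains open, since our argument uses the symmetries of the torus to locate the medians.

\end{document}
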